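# The Coreset Size of Every M-Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the size of a clustering coreset depends on the loss function. Suppose that a point at distance $x$ from its nearest center pays $\psi(x)$, where $\psi$ is nondecreasing. We define an explicit quantity $\Phi$, the roughness of $\psi$. The worst-case size of a $(k,\epsilon)$-coreset in large $N$-point metric spaces is $O((1+\Phi)\epsilon^{-2}k\log N)$ and $\Omega(\Phi\epsilon^{-2}k\log N)$, where $\Phi$ is evaluated at constant multiples of $\epsilon$. The constants do not depend on $\psi$, and the lower bound extends to arbitrary data structures. A second formula gives the dimension-free size in Euclidean space for every continuous doubling loss, up to logarithmic factors, when $\epsilon\ge k^{-O(1)}$.

$M$-estimators are commonly handled through a triangle inequality relaxed by a factor $\rho$. We show that $\rho$ does not determine the coreset size. For $\rho\ge1+100\epsilon$, the optimal size over all $\rho$-metric spaces is $\Theta((\rho^2+k(\rho-1)^2/\rho)\,\epsilon^{-2}k\log N)$. It is therefore quadratic in $k$ for every fixed $\rho>1$, although a near-linear bound has been stated in the literature.

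**Keywords and phrases** Clustering, Coresets, $M$-estimators, Lower bounds

## 1 Introduction

A coreset replaces a large input with a small weighted set on which every choice of $k$ centers has nearly the same cost. Its size limits how little memory a streaming algorithm can use to maintain it. In $M$-estimator clustering, the user also chooses the loss $\psi$ that converts distances into costs.

Braverman, Feldman, Lang and Rus [4] treat all losses at once through one number: the factor $\rho$ by which the cost violates the triangle inequality. They tabulate $\rho$ for five losses and state a coreset size of $O(\epsilon^{-2}k\log k\log n)$ whenever $\rho=O(1)$. We ask whether $\rho$ is the right number and, if it is not, which property of $\psi$ decides the size.

To our knowledge, tight bounds were previously available only for powers $x^z$ and losses that reduce to them. We answer the question for every loss in general metrics (Theorem 3) and for every continuous doubling loss in Euclidean space (Theorem 9). For example, a loss has metric coresets of size $O(\epsilon^{-2}k\log N)$ exactly when
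$$\sqrt{\psi(x+y)}\le\sqrt{\psi(x)}+O\big(\sqrt{\psi(y)}\big).$$
On the other hand, a loss within one percent of $k$-median can require $\Omega(\epsilon^{-2}k^2\log N)$ points. Thus the main theorem of [4] does not hold in its stated generality.

## 2 Definitions

A *loss* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *doubling* if $\psi(2x)\le K\psi(x)$ for some constant $K$. Given a metric space $(\mathcal X,d)$, put $D=\psi\circ d$ and $D(p,C)=\min_{c\in C}D(p,c)$. For a finite set $P$ with positive weights $w$, let
$$\mathrm{COST}(P,w,C)=\sum_{p\in P}w(p)D(p,C).$$
A *query* is a nonempty set $C\subset\mathcal X$ of at most $k$ points, and $\mathrm{OPT}_k(P)$ is the infimum of the cost over queries. A weighted set $(Q,v)$ in $\mathcal X$ is a *$(k,\epsilon)$-coreset* if $\mathrm{COST}(Q,v,C)\in(1\pm\epsilon)\mathrm{COST}(P,w,C)$ for every query.

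These definitions also apply to a *$\rho$-metric*, meaning a symmetric $D\ge0$ that vanishes on the diagonal and satisfies $D(x,z)\le\rho(D(x,y)+D(y,z))$. A doubling loss yields a $K$-metric.

For $\alpha>\beta\ge0$, write $\chi(\alpha,\beta)=(\alpha-\beta)^2/\alpha$. This is increasing in $\alpha$ and at most $\alpha-\beta$. An empty supremum is $0$.

**Definition 1 (Roughness).**
$$\Phi(k,\epsilon)=\sup\left\{\frac{\chi(\psi(R+2r),\psi(R))}{\psi(r)+\psi(R)/k}\ :\ 0<r\le R,\ \ \psi(R+2r)\ge(1+\epsilon)\psi(R)\right\}.$$

**Definition 2 (Euclidean roughness).** For $0<h\le r\le R$, put $\omega=\psi(R+h)/\psi(R)-1$ and $L=\psi(R)/\psi(r)$. Taking the supremum over triples with $\omega\ge\epsilon$, define
$$\Phi^E(k,\epsilon)=\sup\ \omega^2\left(\min\{k,L\}\frac{r^2}{h^2}+\min\Big\{k,\,L\frac{R^2}{h^2}\Big\}\right).$$

We write $x\lesssim y$ for $x=O(y)$. The notation $\tilde O$ hides powers of the logarithm of its argument.

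## 3 Our Techniques

Consider a cluster of radius $r$ served from distance about $R$. A center can give each of its points either cost $\psi(R)$ or cost $\psi(R+2r)$. Let $\omega$ be the relative difference of these costs, and suppose for now that $\psi$ is doubling.

If $\omega<\epsilon$, only the weight of the cluster matters. Otherwise $k/2$ centers can test so many subsets that the cluster needs $(\omega/\epsilon)^2k\log N$ coreset points. The remaining centers can hold the other clusters at cost $\psi(r)$ per point. Hence about $\min\{k,\psi(R)/\psi(r)\}$ clusters can be tested one at a time. Multiplying these quantities leads to Definition 1.

For the upper bound we show that this is the only obstruction. We compare each point with a typical member of its cluster, chosen separately for each query. Differences below $\epsilon$ are discarded. The roughness bounds both the variance and the range of what remains.

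In Euclidean space there are infinitely many queries, but a center can separate only those subsets that its geometry permits. The width $h$ over which $\psi$ rises now acts as a classification margin. We bound the number of points that queries can shatter, and then apply chaining.

**Table 1.** Roughness for small $\epsilon$, up to constants depending on the loss. Here $z\ge2$, and $\rho>1$ in the last row.

| Loss | Valid $\rho$ | $\Phi$ | $\Phi^E$ |
|---|---|---|---|
| $x$ | $1$ | $1$ | $\min\{k^{1/3},\epsilon^{-1}\}$ |
| $x^2$, Huber, Cauchy, Tukey | $2$ | $1$ | $\min\{k^{1/2},\epsilon^{-2}\}$ |
| $x^z$ | $2^{z-1}$ | $\min\{k^{1-2/z},\epsilon^{2-z}\}$ | $\min\{k^{z/(z+2)},\epsilon^{-z}\}$ |
| $x+(x-1)_+^{1/z}$ | $2$ | $\min\{k^{1-2/z},\epsilon^{2-z}\}$ | $\epsilon^{2-2z}+\min\{k^{1-2/(3z)},\epsilon^{2-3z}\}$ |
| $x$ if $x\le1$, else $\rho x$ | $\rho$ | $k$ | $\infty$ |

The entries follow by substitution. For powers, $\omega=\Theta(h/R)$. In the second row, with the usual continuous Tukey loss, $\psi(x)/x^2$ is nonincreasing and has a finite positive limit at $0$, so the suprema are those of $x^2$. In the fourth row, $L=\Theta(R/r)$ and $\omega\lesssim(h/R)^{1/z}$, and this order is attained at $R=1$. In the last row, take $R=1$.

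## 4 Related Work

Table 2 lists the closest earlier bounds. Feldman and Schulman [11] gave coresets for $M$-estimators with size exponential in $k$.

**Table 2.** Coreset sizes. Lower bounds assume that $N$ is large enough.

| Problem | Size | Paper |
|---|---|---|
| Metric $x^z$ | $\tilde O(\epsilon^{-\max\{2,z\}}k\log N)$ | [8] |
| Metric $x^z$ | $\Omega(\epsilon^{-2}k\log N)$ | [6] |
| Metric $k$-median and $k$-means | $O(\epsilon^{-2}k\log N)$ | [10, 17] |
| Euclidean $x^z$ | $\tilde O(\epsilon^{-2}k\min\{k^{z/(z+2)},\epsilon^{-z}\})$ | [6, 7, 13] |
| Euclidean $x^z$, $\epsilon\gtrsim k^{-1/(z+2)}$ | $\Omega(\epsilon^{-z-2}k)$ | [13] |
| $\rho$-metric, guarantee for one query | $O(\rho^2\epsilon^{-2}k)$ | [5] |
| $\rho$-metric, all queries | Corollary 7 | This paper |
| Metric, every loss | Theorem 3 | This paper |
| Euclidean, every continuous doubling loss | Theorem 9 | This paper |

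**Powers.** Hu, Huang, Li and Xu [12] recently gave tight bounds for powers in Euclidean and doubling metrics. We claim no novelty for the exponents that our formulas give for powers. The lower bounds of Huang, Li and Wu [13] already conflict with the $\epsilon$-dependence stated in [4]. Ours show that the dependence on $k$ fails at constant $\epsilon$, for every $\rho>1$.

**Streaming.** The overhead of maintaining a coreset on a stream is studied in [4, 9]. Our upper bounds are offline. Our lower bounds concern the final summary, so they apply to streaming algorithms as well.

### 4.1 Sensitivity Sampling

Sensitivity sampling [14, 10] draws each point according to its largest possible share of the cost. For constant $\rho$ these shares sum to $O(k)$, and a union bound over queries gives size $O(\epsilon^{-2}k^2\log N)$.

We borrow several refinements of this method:

- Subtracting the cost of a cluster representative comes from [10].
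- Representing distant clusters by their weights comes from [8].
- Three-term sampling scores like ours appear in [2, 3].
- Chaining for coresets follows [6].
- Projecting offsets from cluster centers, and letting one center probe many clusters in a lower bound, come from [13].

Encoding lower bounds for frequency summaries, similar in spirit to Section 5.2, appear in [15].

## 5 Coresets in General Metrics

All hidden constants in this section are absolute, except in Corollary 8.

**Theorem 3 (Main Theorem).** *Let $\psi$ be any loss, $k\ge1$ and $0<\epsilon\le1/100$.*

*(a) Every weighted set in an $N$-point metric space has a $(k,\epsilon)$-coreset consisting of $O((1+\Phi(k,\epsilon/9))\,\epsilon^{-2}k\log N)$ of its own points.*

*(b) Let $0<\phi\le\Phi(k,100\epsilon)$ be finite, and let $N\ge(k(1+\phi)/\epsilon)^{50}$. There is an $N$-point metric space containing an unweighted input whose $(k,\epsilon)$-coresets all have $\Omega(\phi\,\epsilon^{-2}k\log N)$ points. In this space, any data structure that answers all queries within a factor $1\pm\epsilon$ needs $\Omega(\phi\,\epsilon^{-2}k\log^2N)$ bits on some input.*

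If $\psi(3r)\ge2\psi(r)$ for even one $r$, then $\Phi\ge1/4$ by (3) below, and the additive $1$ in (a) can be dropped. For any other loss that is not constant on $(0,\infty)$, it can be dropped for small $\epsilon$ at the price of a constant depending on $\psi$.

Section 5.1 proves (a), Section 5.2 proves (b), and Section 5.3 derives the consequences stated in the introduction.

### 5.1 Offline Coreset Construction

**Algorithm 1.** Input: a weighted set $(P,w)$ and integers $k,m$.

1. Choose at most $k$ centers $a_i$ with cost $V\le2\,\mathrm{OPT}_k(P)$.
2. Assign each point to a nearest center. Let the nonempty clusters be $P_i$, with weights $W_i$ and costs $V_i$.
3. For $p\in P_i$, set
$$\sigma(p)=\frac{D(p,a_i)}{V}+\frac{V_i}{VW_i}+\frac1{kW_i},$$
omitting the first two terms if $V=0$. Set $t=\sum_pw(p)\sigma(p)\le3$.
4. Draw $m$ points independently with probabilities $w(p)\sigma(p)/t$. Give each draw the weight $t/(m\sigma(p))$.

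For a function $g$ on $P$, let $S(g)=\sum_pw(p)g(p)$, and let $\hat S(g)$ be its weighted sum over the sample. If $|g|\le B\sigma$ and $S(g^2/\sigma)\le B'$, Bernstein's inequality gives
$$\Pr[|\hat S(g)-S(g)|>x]\le2\exp\big(-\Omega(m\min\{x^2/B',\,x/B\})\big).\tag{1}$$

The analysis needs only an inequality on four points.

**Lemma 4.** *Let $D\ge0$ be any cost function on an $N$-point set, and let $\Gamma\ge1$ and $\epsilon\le1$. Suppose that all $p,q,a,c$ with $D(p,c)>(1+\epsilon)D(q,c)$ satisfy*
$$\chi(D(p,c),D(q,c))\le\Gamma\big(D(p,a)+D(q,a)+D(q,c)/k\big).\tag{2}$$
*Then for some $m=O(\Gamma\epsilon^{-2}k\log N)$, Algorithm 1 returns a $(k,9\epsilon)$-coreset with probability at least $1-1/N$.*

**Proof.** Apply (1) to the indicator of $P_i$, with $B=kW_i$ and $B'=kW_i^2$. With probability at least $1-1/(2N)$, every cluster receives sample weight $\hat W_i\in(1\pm\epsilon)W_i$.

Fix a query $C$. Write $f=D(\cdot,C)$ and $\lambda=S(f)\ge V/2$. We may assume $\lambda>0$. Let $\lambda_i$ be the contribution of $P_i$ to $\lambda$. By Markov's inequality, some $q_i\in P_i$ satisfies both
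$$D(q_i,a_i)\le2V_i/W_i\quad\text{and}\quad f(q_i)\le2\lambda_i/W_i.$$
Let $F$ equal $f(q_i)$ on $P_i$, so that $S(F)\le2\lambda$.

Put $\alpha=\max\{f,F\}$ and $\beta=\min\{f,F\}$. Write $f=F+g+g'$, where $g=f-F$ at points with $\alpha>(1+\epsilon)\beta$ and $g=0$ elsewhere. Then $|g'|\le\epsilon F$. When the cluster weights are preserved, the sampling error is at most $2\epsilon\lambda$ for $F$ and at most $6\epsilon\lambda$ for $g'$.

Now take $p\in P_i$ with $g(p)\ne0$. Let $c\in C$ serve the cheaper of $p$ and $q_i$. It costs exactly $\beta(p)$ for that point and at least $\alpha(p)$ for the other. By (2) and the monotonicity of $\chi$,
$$\frac{g(p)^2}{\alpha(p)}\le\Gamma\Big(D(p,a_i)+\frac{2V_i}{W_i}+\frac{2\lambda}{kW_i}\Big)\le4\Gamma\lambda\sigma(p).$$
Since $S(\alpha)\le3\lambda$, we obtain $S(g^2/\sigma)\le12\Gamma\lambda^2$. Since $|g|\ge\epsilon\alpha/2$ wherever $g\ne0$, we also obtain $|g|\le8\Gamma\lambda\sigma/\epsilon$.

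By (1), the error for $g$ exceeds $\epsilon\lambda$ with probability at most $2\exp(-\Omega(m\epsilon^2/\Gamma))$. A union bound over at most $N^k$ queries finishes the proof. ∎

**Lemma 5.** *If $D=\psi\circ d$, then (2) holds with $\Gamma=2+8\Phi(k,\epsilon)$.*

**Proof.** If $\psi(3r)\ge2\psi(r)$, then $\chi(\psi(3r),\psi(r))\ge\psi(3r)/4$. Taking $R=r$ in Definition 1 gives
$$\psi(3r)\ge2\psi(r)\ \Longrightarrow\ \Phi(k,\epsilon)\ge\frac{\psi(3r)}{8\psi(r)}.\tag{3}$$
Given the four points, put $r=\max\{d(p,a),d(q,a)\}>0$ and $R=d(q,c)$. Then $d(p,c)\le R+2r$. If $r\le R$, inequality (2) follows from Definition 1. Otherwise its left side is at most $\psi(3r)$, which is at most $\Gamma\psi(r)$ by (3). ∎

Applying these lemmas with $\epsilon/9$ proves Theorem 3(a).

### 5.2 Lower Bound

#### 5.2.1 Overview of the construction

Choose a pair $(r,R)$ that contributes at least $\phi/2$ to $\Phi(k,100\epsilon)$. Put $\alpha=\psi(R+2r)$, $\beta=\psi(R)$ and $\theta=1-\beta/\alpha$, so that $\theta\ge50\epsilon$. Define
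$$b=\big\lceil\tfrac12\min\{k,\beta/\psi(r)\}\big\rceil,\qquad g=\min\{\lfloor\alpha/\beta\rfloor,\lceil\phi\rceil\},\qquad k'=\lceil k/2\rceil,$$
$$\ell=\lfloor(\log_2N)/11\rfloor,\qquad y=\lfloor(\theta/(50\epsilon))^2\rfloor.$$

The space has $b$ *clusters*, each divided into $g$ *batches*. A batch has $k'$ *colors*, a color has $\ell$ *blocks*, and a block has $y$ *slots*. Each slot contains $2^\ell$ points called *sites*.

An input chooses one site from every slot. It therefore has $n_0=k'\ell y$ points per batch and $n=bgn_0$ points in total. We have $bg\theta^2\ge\phi/8$. If $g=\lfloor\alpha/\beta\rfloor$, this follows from the choice of $(r,R)$. Otherwise $g\ge\phi$ and $\theta\ge1/2$. Hence
$$n=\Omega(\phi\,\epsilon^{-2}k\log N).$$

The assumption on $N$ makes $y$, $bgk'$ and $k+1$ at most $2^\ell$. Label the sites of each block by distinct elements of $\mathbb F_{2^{2\ell}}$. Taking the first bit of a polynomial of degree at most three gives a $4$-wise independent family $\mathcal H$ of $2^{8\ell}$ sign functions on the labels.

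Add one *hub* to each cluster. For each color of each batch, add a *probe* for every pair $(h,\xi)\in\mathcal H\times\{\pm1\}^\ell$. The probe gives the sign $\xi_jh(x)$ to site $x$ in block $j$ of its color. Distances between distinct points of one cluster are as follows:

- Two sites are at distance $2r$, and a site is at distance $r$ from the hub.
- A probe is at distance $R+r$ from the hub and from other probes.
- A probe is at distance $R$ from the negative sites of its own color and from all sites of other batches. It is at distance $R+2r$ from the remaining sites.

Pad the space to $N$ points with dummies. There are at most $2^{4\ell}$ sites and $2^{10\ell}$ probes, so there are at least $k+1$ dummies. All unspecified distances equal $R+2r$. The triangle inequality holds for each type of triple because $r\le R$.

A *test* selects a batch and takes one probe for each of its colors. It also takes the hubs of the other $b-1$ clusters, and enough dummies to make exactly $k$ centers. In the selected batch, positive sites cost $\alpha$ and negative sites cost $\beta$. The cost outside that batch is the same for all inputs. The total cost is at most
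$$n_0\big(\alpha+(g-1)\beta+(b-1)g\psi(r)\big)\le3\alpha n_0.\tag{4}$$

#### 5.2.2 Proof of correctness

**Lemma 6.** *If two inputs differ in at least half of the slots, their costs differ by at least $10\epsilon\alpha n_0$ on some test.*

**Proof.** Select a batch in which they differ in at least $n_0/2$ slots. Consider a block with $z\le y$ differing slots, and let $Z$ be the difference between the sums of $h$ over the two inputs in this block. For a random $h\in\mathcal H$, we have $\mathbb EZ^2=2z$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge\sqrt{2z/3}\ge z\sqrt{2/(3y)}.$$
For each color, choose an $h$ for which the sum of $|Z|$ over its blocks is at least its mean. Choose $\xi$ to align the signs of the blocks. The two costs then differ by at least
$$\frac{\alpha-\beta}{2}\cdot\frac{n_0}{2}\sqrt{\frac2{3y}}\ \ge\ \frac{\theta\alpha n_0}{5\sqrt y}\ \ge\ 10\epsilon\alpha n_0.\qquad∎$$

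We now complete the proof of Theorem 3. At most $2^n2^{\ell n/2}$ inputs differ from a given one in fewer than half of the slots. A greedy choice therefore gives at least $2^{n\ell/4}$ inputs, any two of which satisfy Lemma 6.

No two of these inputs can share a description that answers all tests with additive error at most $4\epsilon\alpha n_0$. By (4), a data structure needs $\Omega(n\ell)$ bits. This also holds for a randomized structure that is correct on all queries with probability $2/3$, by fixing its random bits.

Finally, consider a coreset, possibly using points outside the input. Querying $k$ dummies other than $x$ shows that $v(x)\le2n$. Rounding the weights down to multiples of $\epsilon/N$ changes each cost by at most $\epsilon\alpha$. The result is a description as above, with $O(\log N)$ bits per point. Some input therefore needs $\Omega(n\ell/\log N)=\Omega(n)$ coreset points. ∎

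### 5.3 The Role of $\rho$

**Corollary 7.** *Let $\epsilon\le1/100$, $\rho\ge1$ and $N\ge(\rho k/\epsilon)^{100}$. If $\rho\ge1+100\epsilon$, the worst-case coreset size over $N$-point $\rho$-metric spaces is*
$$\Theta\Big(\Big(\rho^2+\frac{(\rho-1)^2}{\rho}k\Big)\epsilon^{-2}k\log N\Big).$$
*If $\rho\le1+\epsilon/18$, it is $\Theta(\epsilon^{-2}k\log N)$.*

**Proof.** Put $\alpha=D(p,c)$, $\beta=D(q,c)$ and $s=D(p,a)+D(q,a)$. Then $\alpha\le\rho\beta+\rho^2s$. For $\alpha>\beta$, Cauchy–Schwarz gives
$$\chi(\alpha,\beta)\le\frac{((\rho-1)\beta+\rho^2s)^2}{\rho\beta+\rho^2s}\le\frac{(\rho-1)^2}{\rho}\beta+\rho^2s.$$
If $\rho\le1+\epsilon/18$ and $\alpha>(1+\epsilon/9)\beta$, then $(\rho-1)\beta\le(\alpha-\beta)/2$. In that case $\chi(\alpha,\beta)\le\alpha-\beta\le2\rho^2s$. Lemma 4 gives both upper bounds.

For the lower bounds, apply Theorem 3(b) to two losses. Both satisfy $\psi(x+y)\le\rho(\psi(x)+\psi(y))$, so both yield $\rho$-metrics.

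- The first takes the values $1$, $2\rho$ and $2\rho^2$ on $(0,1]$, $(1,2]$ and $(2,\infty)$. By (3), it has $\Phi\ge\rho^2/4$.
- The second is the last loss in Table 1. If $\rho\ge1+100\epsilon$, taking $R=1$ and $r\to0$ gives $\Phi(k,100\epsilon)\ge k(\rho-1)^2/\rho$. ∎

The hard inputs consist of $n\le N$ distinct unit-weight points. They therefore contradict Theorem 3 of [4] whether its $n$ counts the stream or the whole space.

**Corollary 8.** *A loss has metric coresets of size $O_\psi(\epsilon^{-2}k\log N)$ for all $k,\epsilon,N$ if and only if there is a constant $B$ such that $\sqrt{\psi(x+y)}\le\sqrt{\psi(x)}+B\sqrt{\psi(y)}$ for all $x,y\ge0$.*

**Proof.** Observe that $\chi(\alpha,\beta)$ lies between $(\sqrt\alpha-\sqrt\beta)^2$ and four times this quantity. If $B$ exists, applying the inequality twice gives $\Phi\le16B^2$.

Conversely, the size bound and Theorem 3(b) give a bound $\Phi\le\Phi^*$ that is uniform in $k$ and $\epsilon$. Letting $k\to\infty$ and $\epsilon\to0$ yields
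$$\sqrt{\psi(R+2r)}\le\sqrt{\psi(R)}+\sqrt{\Phi^*\psi(r)}\qquad(r\le R).$$
Use $(R,r)=(x,y)$ if $y\le x$, and $R=r=y$ otherwise. Then $B=1+\sqrt{\Phi^*}$ works. ∎

## 6 Coresets in Euclidean Space

Centers may now lie anywhere in a Euclidean space of arbitrary dimension, and coresets are weighted subsets of the input. Constants may depend on $K$ and, in the lower bound, on the exponent $a$ below.

**Theorem 9.** *Let $\psi$ be a continuous loss with $\psi(2x)\le K\psi(x)$, and let $a>0$. There is a constant $\kappa=\kappa(K,a)$ such that the following hold for all $k$ and all $\epsilon\le1/\kappa$.*

*(a) Every input has a $(k,\epsilon)$-coreset of size $\tilde O((1+\Phi^E(k,\epsilon/\kappa))\,\epsilon^{-2}k)$.*

*(b) If $\epsilon\ge k^{-a}$, then for every finite $\phi\le\Phi^E(k,\kappa\epsilon)$, some input requires $\Omega(\phi\,\epsilon^{-2}k)$ points.*

Part (b) does not use continuity, and it needs $\epsilon\ge k^{-a}$ only for the second summand of Definition 2. In particular, a continuous doubling loss has dimension-free coresets for all $k$ and $\epsilon$ exactly when $\psi((1+x)R)/\psi(R)\to1$ uniformly in $R$ as $x\to0$. This condition bounds $R/h$ in Definition 2. If it fails, the first summand with $r=R$ is unbounded for small $\epsilon$.

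### 6.1 Tools

A family $\mathcal F\subset[0,1]^m$ *$\gamma$-shatters* a set $I$ of coordinates if there are levels $x_p$ such that, for every $T\subset I$, some $f\in\mathcal F$ has $f(p)\ge x_p+\gamma$ on $T$ and $f(p)\le x_p-\gamma$ on $I\setminus T$.

**Theorem 10 ([1]).** *Let $0<\gamma\le1$. If every $(\gamma/4)$-shattered set has size at most $d$, then $\mathcal F$ has a $\gamma$-cover in the maximum norm of size $\exp(O((1+d)\log^2(2m/\gamma)))$.*

**Theorem 11 ([18]).** *Any $s\ge2$ polynomials of degree at most two in $\nu\ge1$ real variables have at most $s^{O(\nu)}$ sign patterns.*

Let $\Gamma=1+\Phi^E(k,\epsilon)$ be finite, and run Algorithm 1 with $m\ge k/\epsilon$. We may assume $V>0$. For a query $C$ of cost $\lambda$, define
$$z_C(p)=\frac{D(p,C)}{\sigma(p)\lambda},\qquad F_i=D(a_i,C).$$
The relaxed triangle inequality, together with $D(p,a_i)\le\sigma(p)V$ and $V\le2\lambda$, gives
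$$z_C(p)\lesssim\frac{F_i}{\sigma(p)\lambda}+\frac V\lambda\quad(p\in P_i),\qquad\qquad\sum_iW_iF_i\lesssim\lambda.\tag{5}$$
In particular, $z_C\lesssim k$.

### 6.2 Bounding Shattered Sets

**Lemma 12.** *Let $b\ge\epsilon$ and $\epsilon\le\eta\le1$. Let $I\subset P$ have at most $m$ points, with levels $\theta_p\in[b,2b]$. Suppose that for each $T\subset I$ there is a query $C$ with $z_C(p)\ge(1+\eta)^3\theta_p$ on $T$ and $z_C(p)\le\theta_p$ on $I\setminus T$. Then*
$$|I|\lesssim kM\log^2m,\qquad\text{where }M=\frac{\Gamma}{b\eta^2}.$$

**Proof.** We show that half of the sets $T$ have short descriptions. Assume $I\ne\emptyset$, so $b\lesssim k$. Let $j$ be the number of clusters that meet $I$. Then $j\lesssim k/b$. This is trivial for $b=O(1)$. For larger $b$, the query for $T=I$ has $kW_iF_i\gtrsim b\lambda$ in each of these clusters by (5), and we sum over the clusters.

*Thresholds.* Round $\theta_p\sigma(p)$ up to a power $\tau_p$ of $1+\eta$. Fix $T$ with its query $C$, and round the cost $\lambda$ up to a power $\lambda'$ of $1+\eta$. For $p\in I\cap P_i$, put $y=\tau_p\lambda'$ and $r_p=\|p-a_i\|$. Then $y\ge b\psi(r_p)/2$. Moreover, $D(p,C)\ge(1+\eta)y$ if $p\in T$, and $D(p,C)\le y$ otherwise.

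If $\psi$ never reaches $(1+\eta)y$, then $p\notin T$, and we say that $p$ has type 0. Otherwise let $R$ be the largest solution of $\psi(R)=y$, and let $R'=R+h$ be the smallest solution of $\psi(R')=(1+\eta)y$. The distance from $p$ to $C$ is at least $R'$ if $p\in T$, and at most $R$ otherwise.

Set $\mu=\min\{1/2,c_0/\sqrt M\}$ for a small constant $c_0$. We say that $p$ has

- type 1 if $r_p\le h/4$;
- type 2 if $r_p>h/4$ and $h\ge\mu R'$;
- type 3 otherwise.

We claim that types 2 and 3 occur only if $M\gtrsim1$, and that type 3 implies
$$r_p\le R,\qquad h\ge2\mu r_p,\qquad j\lesssim M.\tag{6}$$
Suppose $r_p>h/4$. If $h>R$, then $p$ has type 2 and $y\lesssim\psi(r_p)$. Hence $b\lesssim1$ and $M\gtrsim1$.

If $h\le R$, apply Definition 2 with $r=\min\{R,\max\{r_p,h\}\}\le4r_p$. Here $\omega=\eta$ and $\min\{k,L\}\gtrsim b$. The first summand gives $(r/h)^2\lesssim M$. Thus $M\gtrsim1$, and $h\ge2\mu r$ if $c_0$ is small enough.

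For type 3 we also have $h<2\mu R$. So $r<R$, and therefore $r_p\le r$. Furthermore, $\eta^2LR^2/h^2\gtrsim\Gamma/c_0^2$, so this quantity exceeds $\Gamma$ for small $c_0$. The second summand then forces $\eta^2k\le\Gamma$, which gives $j\lesssim k/b\le M$. This proves the claim.

*Decoding.* Let $\Pi$ be a normalized Gaussian map to dimension $O(\mu^{-2}\log m)$. For a fixed $T$, the Johnson–Lindenstrauss lemma gives, with probability at least $1/2$,
$$|\langle\Pi x,\Pi x'\rangle-\langle x,x'\rangle|\le\tfrac\mu5\|x\|\|x'\|$$
for all differences $x,x'$ of points in $I\cup C\cup\{a_i\}_i$. Fix one $\Pi$ that works for half of the sets $T$.

For such a set, put $\vartheta=(R^2+R'^2)/2$. According to its type, $p$ belongs to $T$ exactly when:

1. $d(a_i,C)^2>\vartheta$;
2. $\|\Pi p-\Pi c\|^2>\vartheta$ for all $c\in C$;
3. $\|a_i-c\|^2+r_p^2-2\langle\Pi p-\Pi a_i,\Pi c-\Pi a_i\rangle>\vartheta$ for all $c\in C$.

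The first rule is correct because $R+h/4<\sqrt\vartheta<R+3h/4$. For the other two, note that $\vartheta$ is at least $hR'/2$ away from both $R^2$ and $R'^2$. For type 2 this gap is at least $\mu R'^2/2$, which absorbs a relative error of $\mu/5$.

For type 3 the gap is at least $\mu r_pR'$ by (6). With $x=\|p-c\|$, the expression in rule 3 differs from $x^2$ by at most $\frac25\mu r_p(x+r_p)$. It is therefore below $\vartheta$ when $x\le R$. When $x\ge R'$, it is at least $x^2-\frac45\mu r_px\ge R'^2-\frac45\mu r_pR'>\vartheta$.

*Counting.* Call $p\in P_i$ *remote* if $\sigma(p)>c_1/(\epsilon W_i)$, for a large constant $c_1$. If $T$ contains a remote point, then (5) gives $V/2\le\lambda\lesssim V/\epsilon$. We record whether this happens and, if so, the value $\lambda'$. There are $m^{O(1)}$ possibilities. The record either excludes all remote points from $T$ or fixes their types and thresholds.

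Group the other points by their cluster and by $\tau_p$. Since $1/k\le W_i\sigma(p)\le c_1/\epsilon$, the number of groups is
$$J\lesssim j\eta^{-1}\log m\lesssim kM\log m.$$
The points of a group share $R$, $R'$ and $\vartheta$. Their types are specified by a cut in the order of $r_p$ and $O(1)$ bits. We record these as well, with $m^{O(J)}$ possibilities.

Given the records, $T$ is determined by the signs of at most $km$ polynomials of degree at most two. Their variables are:

- the $J$ thresholds and the $j$ numbers $d(a_i,C)^2$;
- the coordinates of the points $\Pi c$, which are needed only if $M\gtrsim1$;
- the $jk$ numbers $\|a_i-c\|^2$, which are needed only if $j\lesssim M$.

There are $O(kM\log m)$ variables in total. Theorem 11 gives $2^{|I|-1}\le m^{O(kM\log m)}$. ∎

### 6.3 Proof of the Upper Bound

View $z_C$ as a vector indexed by the $m$ draws. By symmetrization, the expected maximum relative error of the sample is at most
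$$\frac6m\,\mathbb E\sup_C|\langle\xi,z_C\rangle|,$$
where $\xi$ is a vector of independent signs. Put $Y=1+\max_i\hat W_i/W_i$. By (5), $\|z_C\|_1\lesssim mY$. We always have $Y\le1+3k$, so (1) gives $\mathbb EY=O(1)$ once $m$ is a large multiple of $k\log(2k)$.

Fix the sample. For $b=\epsilon,2\epsilon,4\epsilon,\dots,O(k)$, let $z_C^b=\min\{(z_C-b)_+,b\}$. Then
$$z_C=\min\{z_C,\epsilon\}+\sum_bz_C^b.$$

Consider the scales $\gamma=1,\frac12,\dots,\gamma_0$, where $28\epsilon\le\gamma_0<56\epsilon$. A set that is $(\gamma/4)$-shattered by the vectors $z_C^b/b$ satisfies Lemma 12 with $\theta_p=b(1+x_p-\gamma/4)$ and $\eta=\gamma/28$. By Theorem 10, the vectors $z_C^b$ have a $\gamma b$-cover whose size has logarithm
$$O\big(k\Gamma\log^4m/(b\gamma^2)\big).$$
Subtract $\gamma b$ from each cover vector and truncate at zero. This gives approximations with $0\le z_C^{b,\gamma}\le z_C^b\le z_C^{b,\gamma}+2\gamma b$. At $\gamma=1$ we use the zero vector.

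The difference $z_C^{b,\gamma}-z_C^{b,2\gamma}$ has entries of size $O(\gamma b)$. It is supported on the $O(mY/b)$ coordinates where $z_C>b$, so its Euclidean norm is $O(\gamma\sqrt{bmY})$. By the subgaussian maximal inequality, these differences contribute $O(\sqrt{mYk\Gamma}\log^2m)$ to the expected supremum for each of the $O(\log^2m)$ pairs $(b,\gamma)$.

The remainder $z_C-\sum_bz_C^{b,\gamma_0}$ has $\ell_1$-norm at most
$$\epsilon m+2\gamma_0\sum_bb\,|\{z_C>b\}|\le\epsilon m+4\gamma_0\|z_C\|_1\lesssim\epsilon mY.$$
The expected error is therefore $O(\epsilon+\sqrt{k\Gamma/m}\,\log^4m)$. Taking $m=\tilde O(\Gamma\epsilon^{-2}k)$ and rescaling $\epsilon$ proves Theorem 9(a). ∎

### 6.4 Proof of the Lower Bound

One construction gives both summands of Definition 2. Let $U$ be a disjoint union of color sets $U_1,\dots,U_s$. Put $H=|U_2|\cdots|U_s|$, with $H=1$ if $s=1$. Choose $A$ and an integer $j\ge1$ so that
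$$3h\le A\le R/2,\qquad 6\sqrt s\,h\le R,\qquad j\le(A/(3h))^2.\tag{7}$$
Let $\Delta=(R+h)^2-R^2\le3Rh$. Take orthonormal vectors $e_0$, $e_i$ for $i\in[j]$, and $e_u$ for $u\in U$. A *group* consists of the $n_0=j|U_1|H$ points
$$p_{i,E}=Ae_i+\frac\Delta R\sum_{u\in E}e_u,\qquad i\in[j],\quad E\in U_1\times\dots\times U_s.$$
For $T\subset[j]\times U$, define one center for each color:
$$c_u=\frac R2e_u-\frac{\Delta}{2A}\sum_{i:(i,u)\in T}e_i+x_ue_0.$$
Here $x_u$ is chosen so that $\|p_{i,E}\|^2+\|c_u\|^2=R^2+\Delta$. This is possible because, by (7), each of the other four contributions is at most $R^2/4$. We obtain
$$\|p_{i,E}-c_u\|^2=R^2+\Delta\,\mathbf 1[u\notin E]+\Delta\,\mathbf 1[(i,u)\in T].$$
Thus $p_{i,E}$ costs $\psi(R)(1+\omega\,\mathbf 1[\{i\}\times E\subset T])$. The input consists of $b$ far-apart translates of the group, with unit weights.

**Lemma 13.** *There is a constant $\kappa_s\ge K$, depending only on $s$ and $K$, with the following property. Suppose that $b\le\psi(R)/\psi(r)$ and $\sqrt H\le\omega/(\kappa_s\epsilon)$. Suppose also that any $b-1$ groups can be covered by $k-|U|$ balls of radius $r$. Then every $(k,\epsilon)$-coreset contains at least half of the input.*

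**Proof.** Suppose that the coreset omits at least half of some group. Use the centers $c_u$ for this group and fixed covering centers for the others. Every such query costs $O(n_0\psi(R))$.

Put $y_{i,E}=1-v(p_{i,E})$, which equals $1$ at omitted points. Up to a term independent of $T$, the error of the coreset is
$$\omega\psi(R)\sum_{i,E}y_{i,E}\,\mathbf 1[\{i\}\times E\subset T].$$
Given signs $\xi_{i,u}$ and a vector $\zeta\in\{\pm1\}^s$, let $T_\zeta=\bigcup_l\{(i,u):u\in U_l,\ \xi_{i,u}=\zeta_l\}$. Sum the errors of these $2^s$ queries with coefficients $\prod_l\zeta_l$. The constant term cancels, leaving
$$\omega\Big|\sum_{i,E}y_{i,E}\prod_{u\in E}\xi_{i,u}\Big|\lesssim2^s\epsilon n_0.\tag{8}$$

Choose the signs on $U_2,\dots,U_s$ at random. For $u\in U_1$, let $Z$ be the coefficient of $\xi_{i,u}$ in the sum in (8). Let $z\le H$ count the omitted points $p_{i,E}$ with $u\in E$. Then $\mathbb EZ^2\ge z$. Since $Z$ has degree $s-1$, Bonami's inequality [16] gives $\mathbb EZ^4\le9^{s-1}(\mathbb EZ^2)^2$. Hence
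$$\mathbb E|Z|\ge3^{1-s}\sqrt z\ge3^{1-s}z/\sqrt H.$$
Now choose the signs on $U_1$ to agree with their coefficients. For some outcome, the left side of (8) is at least $3^{1-s}\omega n_0/(2\sqrt H)$. This contradicts (8) when $\kappa_s$ is large. ∎

We finish by choosing parameters. Take a triple $(h,r,R)$ that contributes at least $\phi/2$ to $\Phi^E(k,\kappa\epsilon)$, and set $b=\lceil\min\{k,L\}/4\rceil$. If we cut $[R,R+h]$ into $n'$ equal pieces, some piece $[R_1,R_1+h_1]$ has relative rise $\omega_1\ge\omega/(Kn')$. We apply the construction to this piece. Note that $b\le L\le\psi(R_1)/\psi(r)$.

*First summand.* Take $s=1$ and $n'=\lfloor\omega/(K\kappa_1\epsilon)\rfloor$, which is at least $6$ for large $\kappa$. Let $A=r/2$, $j=\lfloor(A/(3h_1))^2\rfloor$ and $|U_1|=\lceil k/2\rceil$. One ball of radius $r$ covers a group. Lemma 13 gives a coreset size of at least
$$\tfrac12bj|U_1|\gtrsim\epsilon^{-2}k\cdot\omega^2\min\{k,L\}\,r^2/h^2.$$

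*Second summand.* Take $s=\lceil4a\rceil+1$. We may assume $k\ge16s^2$, since otherwise the first summand dominates up to a constant. Let $n'=6s$, $A=R_1/2$ and
$$j=\min\{\lfloor k/(2b)\rfloor,\lfloor(A/(3h_1))^2\rfloor\}.$$
The $j$ balls of radius $r$ around the points $Ae_i$ cover a group.

Let $|U_1|=\lfloor k/4\rfloor$, and give every other color set the size $\lfloor(\omega_1/(\kappa_s\epsilon))^{2/(s-1)}\rfloor$. This size is at least $1$ for large $\kappa$. It is at most $\sqrt k$ because $\omega_1\le K$ and $\epsilon\ge k^{-a}$. Hence $|U|\le k/2$ and $H\gtrsim(\omega/\epsilon)^2$. Lemma 13 gives a coreset size of at least
$$\tfrac12bj|U_1|H\gtrsim\epsilon^{-2}k\cdot\omega^2\min\{k,LR^2/h^2\}.$$
The larger of the two bounds is $\Omega(\phi\,\epsilon^{-2}k)$, which proves Theorem 9(b). ∎
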